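# One Gradient Step Is Not a Spiked Random Features Model: Counterexamples and the Exact Limit of the Test Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharp theory of two-layer networks after one maximal gradient step replaces the trained weights by their initialization plus a rank-one spike. We show that this replacement gives the wrong test error, even with an infinite gradient batch. Among smooth odd activations, it is valid exactly for sinusoids and for those with vanishing third Hermite coefficient. For the erf activation, there are targets on which the spiked model learns almost nothing and the trained network learns almost everything. The cause is a change of order $d^{-1/2}$ in the length of each neuron, which the readout adds up coherently. We then compute the true limit, without assuming an odd activation or a non-degenerate second-layer vocabulary. In this generality no deterministic formula exists. For softplus with a four-letter vocabulary, the test error converges to a non-constant random variable at every ratio of samples and width to dimension.

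## 1 Introduction

Solvable models of feature learning replace a trained network by a simpler random object. Two principles support this practice. Weight perturbations with vanishing operator norm are expected to be irrelevant, and the test error is expected to concentrate in high dimension. We show that both fail for a two-layer network after one large gradient step, and we determine what holds in their place.

**Models —** We study networks
$$f(x;W,a)=\frac1{\sqrt p}\sum_{j=1}^p a_j\,\sigma(w_j\cdot x),\qquad x\in\mathbb R^d,$$
with width $p$ proportional to $d$ and readout $a$ fitted by ridge regression. For random $W$, the test error has a deterministic limit and only the linear part of the target is learned [11].

**Gradient descent —** One step on $W$ with learning rate of order $d$ breaks this linear barrier [2, 4]. The update is close to rank one, which led Cui et al. [3] to model it by *spiked random features*.

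Dandi, Pesce, Cui, Krzakala, Lu and Loureiro [1] gave a random matrix treatment of that model. They assume batches of size at least $d^{1+\epsilon}$, an odd activation, and a second layer drawn from a finite non-degenerate vocabulary. Their test error formula (Theorem 4.8) is computed on the spiked model. Their Proposition C.1 transfers it to the trained network. We ask how far this description extends.

**Summary of main results —**

- **Range of the spiked model.** For odd activations, the transfer holds in general if and only if $\sigma$ is a sinusoid or its third Hermite coefficient vanishes (Theorem 5.1). Thus Proposition C.1 of [1] fails for erf and tanh, under that paper's assumptions.
- **Size of the failure.** The ratio of the two test errors is unbounded in both directions. Their difference can be almost the whole variance of the target (Theorem 5.2).
- **The correct limit.** We compute the limiting test error of the trained network, dropping both oddness and non-degeneracy (Theorem 4.2).
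- **No deterministic formula in general.** The limit is deterministic outside one family of cases, which includes softplus with a symmetric four-letter vocabulary. There it can depend at order one on the random initialization (Theorem 5.3).

The limiting bulk spectrum of the features is unaffected by our corrections.

### Further related works

**Feature learning –** Hermite expansions of the population gradient appear in [4, 5] and in Appendix C of [1]. Smaller steps were analyzed in [6]. Later work treats two steps [8], Gaussian mixtures [9] and the induced kernel [10].

The closest work is by Young, Montúfar and Sonthalia [7]. For steps below the maximal scale, they show that a shift in preactivation variance adds a constant feature missing from the expansion in [6]. The observation that a small variance shift can survive in the feature matrix therefore predates this paper. The shift studied here occurs at the maximal scale, persists with an infinite batch, and is correlated with the target direction.

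**Deterministic equivalents –** Our random matrix step uses the classical leave-one-out method [12]. The two-stage averaging, the bulk order parameters and the use of a derivative to extract the test error follow [1]. We prove the versions we need and use no theorem of [1]. Our uniqueness argument is of the type introduced by Yates [16].

## 2 Notations and Setting

Inputs are $x\sim\mathcal N(0,I_d)$ and labels are $y=g(\kappa)$, where $\kappa=w^\star\cdot x$ and $\|w^\star\|=1$. For a standard normal $z$ and the monic Hermite polynomials $\mathrm{He}_\ell$, put
$$\sigma_\ell=\mathbb E[\sigma(z)\mathrm{He}_\ell(z)],\qquad g_\ell=\mathbb E[g(z)\mathrm{He}_\ell(z)],\qquad \bar\sigma(u)=\mathbb E\,\sigma(u+z).$$

The initial weights $w_j$ are independent and uniform on the unit sphere. The initial readout is $a_j^0=\tilde a_j/\sqrt p$, and $f^0$ is the initial network. Training follows the protocol of [1].

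1. With $\hat{\mathbb E}$ the average over a batch of size $n_0$, set
$$w_j^1=w_j+b_j\,\hat{\mathbb E}\big[(y-f^0(x))\,\sigma'(w_j\cdot x)\,x\big],\qquad b_j=\eta\tilde a_j/p .$$
2. On $n$ fresh samples, let $\hat a$ minimize $\sum_{i\le n}(y_i-f(x_i;W^1,a))^2+\lambda\|a\|^2$.

The test error is $\varepsilon_{\rm gen}=\mathbb E_x(g(\kappa)-f(x;W^1,\hat a))^2$. The *spiked model* replaces $w_j^1$ by
$$w_j^{\rm sp}=w_j+\zeta_jw^\star,\qquad \zeta_j=\sigma_1g_1b_j .$$

**Assumption 2.1 (Initialization).** The $\tilde a_j$ are i.i.d. and take $k$ distinct nonzero values, with probabilities $\pi_q>0$. Also $\sigma_0\,\mathbb E\tilde a_1=0$, so that $f^0$ tends to zero.

**Assumption 2.2 (High-dimensional regime).** The positive numbers $\alpha=n/d$, $\beta=p/d$, $\eta/p$ and $\lambda$ are fixed as $d\to\infty$. The batch satisfies $d^{1+\epsilon}\le n_0\le\infty$ for some $\epsilon\in(0,1]$.

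**Assumption 2.3 (Activation and target).** The activation is $C^2$ and not affine, $\sigma'$ and $\sigma''$ are bounded, and $\sigma_1\ne0$. The link $g$ is Lipschitz, with $g_0=0$ and $g_1\ne0$.

Write $L=\|\sigma'\|_\infty$. Let $S_q$ be the set of neurons carrying the $q$-th value, and let $b_q,\zeta_q$ be their common parameters. Define
$$\gamma_p=p^{-1/2}\sum_j(\tilde a_j-\mathbb E\tilde a_j).$$
Unless stated otherwise, **we condition on a sequence of second layers with $|S_q|/p\to\pi_q$ and $\gamma_p\to\gamma\in\mathbb R$.**

For functions, $\|\cdot\|$ is the Gaussian $L^2$ norm and $\|\cdot\|_n$ is the empirical norm on the ridge sample. For deterministic $Y$, we write $X\prec Y$ or $X=O_\prec(Y)$ if $\|X\|_{L^r}\le C_{r,\delta}\,d^\delta Y$ for all $r\ge1$ and $\delta>0$. Finally, $\varrho=d^{-\epsilon/2}$.

## 3 Asymptotics of the First Gradient Step

Write $w_j=\theta_jw^\star+\sqrt{1-\theta_j^2}\,z_j$. The vector $z_j$ is uniform on the unit sphere of $(w^\star)^\perp$ and independent of $\theta_j\prec d^{-1/2}$. Let $w_j^\infty$ be the updated weight for $n_0=\infty$, and let $\bar w=p^{-1}\sum_i\tilde a_iw_i$.

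**Lemma 3.1.** We have
$$w_j^\infty=(\zeta_j+\vartheta_j)\,w^\star+(1+\rho_j)\,z_j-b_j\sigma_1^2\,\bar w+O_\prec(1/d),$$
where
$$\vartheta_j=(1+b_j\sigma_2g_2)\,\theta_j,\qquad \rho_j=b_j\big(\sigma_3g_1\theta_j-\sigma_0\sigma_2\,\gamma_p/\sqrt p\big).$$

The rescaling by $1+\rho_j$ changes the weight matrix by only $O_\prec(d^{-1/2})$ in operator norm. However, it shifts the mean of feature $j$ given $\kappa$ by $\rho_j\bar\sigma''(\zeta_j\kappa)$ to first order. This vector of shifts has Euclidean norm of order one. The proof of Proposition C.1 in [1] treats the difference of the two feature vectors as having vanishing sub-Gaussian norm, and so misses this conditional mean.

To describe its effect, define
$$
\begin{aligned}
m_q(\kappa)&=\bar\sigma(\zeta_q\kappa),\\
\psi_q(\kappa)&=(1+b_q\sigma_2g_2)\,\kappa\,\bar\sigma'(\zeta_q\kappa)+b_q\sigma_3g_1\,\bar\sigma''(\zeta_q\kappa),\\
\xi_q(\kappa)&=-b_q\sigma_0\sigma_2\,\bar\sigma''(\zeta_q\kappa).
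\end{aligned}\tag{1}
$$
For the spiked model, use instead
$$\psi_q^{\rm sp}(\kappa)=\kappa\,\bar\sigma'(\zeta_q\kappa),\qquad \xi^{\rm sp}_q=0.\tag{2}$$

Let $\mathcal N=\{t\in\mathbb R^k:t\cdot m\equiv0\}$ be the space of linear relations among the mean features. For $c\in\mathbb R^p$, put
$$f_c=\sum_jc_j\sigma(w_j^1\cdot x),\qquad v_q(c)=\sum_{j\in S_q}\theta_jc_j,\qquad h_q(c)=\frac1{\sqrt p}\sum_{j\in S_q}c_j .$$
Let $\mathcal C=\{c:h(c)\in\mathcal N\}$. For $t\in\mathcal N^\perp$, let $c^t_j=t_q/|S_q|$ on $S_q$. Every vector in $\mathbb R^p$ is uniquely of the form $c+c^t$ with $(t,c)\in\mathcal N^\perp\times\mathcal C$.

With $\tilde\phi_j=\sigma(\zeta_j\kappa+z_j\cdot x)-\bar\sigma(\zeta_j\kappa)$, define the surrogate network
$$\tilde f_{t,c}=t\cdot m+v(c)\cdot\psi+\gamma_p\,h(c)\cdot\xi+c\cdot\tilde\phi .$$

**Proposition 3.2 (Equivalent features).** With the supremum over the unit ball of $\mathcal N^\perp\times\mathcal C$,
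$$\sup\big(\|f_{c+c^t}-\tilde f_{t,c}\|+\|f_{c+c^t}-\tilde f_{t,c}\|_n\big)\prec\varrho .$$
The same holds for the spiked model, using (2).

In particular, the two feature matrices differ by a matrix of bounded rank plus one of norm $o_P(\sqrt n)$. This is why their bulk spectra agree.

## 4 Main Results

Put $\mu_q(\kappa)=\bar\sigma'(\zeta_q\kappa)$ and $\varsigma_q(\kappa)=\operatorname{Var}_z\sigma(\zeta_q\kappa+z)-\mu_q(\kappa)^2$. Since $\sigma$ is not affine, $\varsigma_q>0$. The Gaussian Poincaré inequality gives $\mu_q^2+\varsigma_q\le L^2$. A *weight* is a function $\omega(\kappa)$ bounded above and below by positive constants.

**Definition 4.1 (Limiting problem).** For a weight $\omega$ and $\bar\lambda\ge0$, set $V=\mathbb E[\omega\,\mu\mu^\top]$ and $\nu_q=\mathbb E[\omega\,\varsigma_q]$. Let $B=\operatorname{diag}(B_1,\dots,B_k)$ be the unique positive solution of
$$\frac{\beta\pi_q}{B_q}=\bar\lambda+\nu_q+\big[V(I+BV)^{-1}\big]_{qq}.\tag{3}$$
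Define
$$\chi[\omega]=\frac1\alpha\Big(\mu^\top(B^{-1}+V)^{-1}\mu+\sum_qB_q\varsigma_q\Big),$$
$$\mathcal F_\gamma(\omega,\bar\lambda)=\min_{t,v\in\mathbb R^k,\ h\in\mathcal N}\Big\{\mathbb E\big[\omega\,(g-t\cdot m-v\cdot\psi-\gamma\,h\cdot\xi)^2\big]+\sum_q\frac{v_q^2+\beta h_q^2}{B_q}\Big\}.$$
Now take $\bar\lambda=\lambda\beta/\alpha$. For $s\ge0$, let $\omega_s$ be the unique weight satisfying
$$\omega_s=s+\frac1{1+\chi[\omega_s]}.\tag{4}$$
Set
$$\mathcal E(\gamma)=\frac{d}{ds}\mathcal F_\gamma(\omega_s,\bar\lambda)\Big|_{s=0^+},\qquad \mathcal A(\gamma)=\mathcal F_\gamma(1,0).$$
The numbers $\mathcal E^{\rm sp}$ and $\mathcal A^{\rm sp}$ are defined in the same way from (2).

**Theorem 4.2 (Generalization error).** Under Assumptions 2.1–2.3, these objects are well defined, and $\varepsilon_{\rm gen}\to\mathcal E(\gamma)$ in $L^1$. The test error of the spiked model converges to $\mathcal E^{\rm sp}$ in $L^1$.

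Without conditioning on the second layer, $\varepsilon_{\rm gen}$ converges in law to $\mathcal E(\gamma)$, where $\gamma$ is a centered Gaussian with variance $\operatorname{Var}\tilde a_1$.

The simpler quantity $\mathcal A$ is the error with unlimited ridge data. It controls $\mathcal E$ at every sample ratio.

**Proposition 4.3.** There is a constant $C$, depending only on $\sigma,(\zeta_q),\beta,\lambda$, such that
$$\mathcal A(\gamma)\le\mathcal E(\gamma)\le(1+C/\alpha)^3\,\mathcal A(\gamma).\tag{5}$$
If $k=1$ and $g=v\psi$, then also
$$\mathcal E\le v^2\,(1+L^2/\lambda)^2\,(\lambda/\alpha+L^2/\beta).\tag{6}$$
Both statements hold for the spiked model as well.

**Interpretation and proof sketch –** Each letter supplies one unpenalized feature $m_q$ and one penalized feature $\psi_q$. The readout reaches $\psi_q$ by correlating with the overlaps $\theta_j$. Every part of the update that is linear in $\theta_j$ therefore counts at leading order.

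A relation $h\in\mathcal N$ cancels the mean features and exposes terms of size $p^{-1/2}$. The fluctuation of the initial output is one such term, and this is how $\gamma$ enters.

The proof first removes the batch noise, using a parity argument along $\mathcal N$. It then averages the surrogate problem over the weights and the data.

## 5 Consequences of the Main Results

**Range of validity of the spiked model –** For odd $\sigma$ we have $\xi=0$, and
$$\psi_q=\psi_q^{\rm sp}+\zeta_q\frac{\sigma_3}{\sigma_1}\,\bar\sigma''(\zeta_q\kappa).\tag{7}$$

**Theorem 5.1.** Let $\sigma$ be odd.

1. If $\sigma_3=0$ or $\sigma(u)=A\sin(ru)$, then $\mathcal E=\mathcal E^{\rm sp}$ for all choices of the other parameters.
2. Otherwise, take $k=1$ and any $\beta,\lambda$. For every $\zeta>0$, with at most one exception, there are a bounded odd link and a learning rate producing the spike $\zeta$ such that $\mathcal E\ne\mathcal E^{\rm sp}$ for all large $\alpha$.

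Since $\sigma_3=\mathbb E[z\sigma''(z)]$, the second case includes every smooth odd sigmoid that is concave on $(0,\infty)$.

**Size of the discrepancy –** The next two examples satisfy all the assumptions of [1].

**Theorem 5.2.** Take $k=1$, the link $g(\kappa)=\kappa\,\bar\sigma'(\zeta\kappa)$, and the learning rate that produces the spike $\zeta$.

1. Let $\sigma=\operatorname{erf}$. For every $\alpha,\beta,\lambda$ there is $C$ such that, for all $\zeta\ge1$,
$$\mathcal E\le\frac C\zeta\,\|g\|^2,\qquad \mathcal E^{\rm sp}\ge\Big(1-\frac C\zeta\Big)\|g\|^2 .$$
2. Let $\sigma=\tanh$ and $\zeta=1$. There is an absolute constant $c>0$ such that, for all $\alpha,\beta,\lambda$,
$$\mathcal E\ge c,\qquad \mathcal E^{\rm sp}\le(1+1/\lambda)^2(\lambda/\alpha+1/\beta).$$

For erf, the correction is exactly $\psi=(1+4\zeta^2/9)\,\psi^{\rm sp}$. By (14) below, when $k=1$ this gives $\mathcal A<\mathcal A^{\rm sp}$ for every $\zeta$ and every link outside one hyperplane. For tanh, the correction changes the space of learnable functions itself.

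**Failure of self-averaging –** One might still hope for a corrected deterministic formula covering all activations. The next result rules this out.

**Theorem 5.3.**

1. The limit $\mathcal E(\gamma)$ does not depend on $\gamma$ unless all of the following hold: $\sigma$ is linear plus even, $\sigma_0\sigma_2\ne0$, and the vocabulary contains two pairs of opposite values.
2. Let $\sigma(u)=\log(1+e^u)$, let $\tilde a_j$ be uniform on $\{\pm1,\pm2\}$, and let $\eta=2p$. Take
$$g(\kappa)=\kappa+\bar\sigma''(\kappa)-\bar\sigma''(2\kappa)-\tau\big(\bar\sigma(\kappa)+\bar\sigma(-\kappa)\big),$$
with $\tau$ chosen so that $g_0=0$. There are $Q_0,A>0$, depending only on $\beta$, such that
$$\frac{Q_0}{1+A\gamma^2}\le\mathcal E(\gamma)\le\Big(1+\frac C\alpha\Big)^3\frac{Q_0}{1+A\gamma^2}.$$

Hence, for every $\alpha,\beta,\lambda$, the test error in part 2 converges in law to a non-constant random variable. Non-constancy persists for admissible links with $g_1=1$ that are close enough to $g$ in $L^2$, including bounded ones.

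## 6 Conclusions and Limitations

After a maximal gradient step, the test error depends on terms of order $d^{-1/2}$ in each neuron. The spiked model omits three of them. Restoring them gives an exact limit, which is in general a random variable.

Our proofs require a bounded second derivative, so they do not cover ReLU. We do not treat batches with $n_0\asymp d$, continuous vocabularies or non-Gaussian inputs. The randomness in Theorem 5.3 comes from drawing the second layer independently, as in [1]. An exactly balanced second layer gives the deterministic value $\mathcal E(0)$.

---

# Supplementary material

## A Structure of the Appendix

Appendix B collects tools. Appendix C proves the results of Section 3. Appendix D solves the surrogate problem. Appendix E proves the results of Section 4, and Appendix F those of Section 5.

## B Preliminaries

The relation $\prec$ is preserved by products, conditional expectations and maxima over polynomially many indices. "With high probability" means with probability $1-O(d^{-D})$ for every $D$. We use the following standard facts, with $r\ge2$ and $N\geq 2$.

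**(F1)** For the standard Gaussian, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, and Lipschitz functions are sub-Gaussian about their mean. On the unit sphere of $\mathbb R^d$, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2/(d-1)$.

**(F2)** An $O(d)\times O(d)$ matrix with independent, uniformly sub-Gaussian rows has norm $O(\sqrt d)$, with high probability and in every $L^r$ [17]. Thus $W=(w_j)$, $Z=(z_j)$ and $\theta=(\theta_j)$ have norm $O(1)$ in the same sense.

**(F3)** Independent centered vectors in a Hilbert space satisfy $\|\sum_iY_i\|_{L^r}\le C_r(\sum_i\|Y_i\|_{L^r}^2)^{1/2}$.

**(F4)** Independent vectors $Y_1,\dots,Y_N$ in a Hilbert space satisfy, in operator norm,
$$\Big\|\sum_iY_i\otimes Y_i\Big\|_{L^r}\le2\Big\|\sum_i\mathbb E\,Y_i\otimes Y_i\Big\|+C_r\log N\,\big\|\max_i\|Y_i\|^2\big\|_{L^r}.$$
This is symmetrization followed by Rudelson's lemma [14], applied in the span of the $Y_i$.

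**(F5)** Independent centered symmetric $d\times d$ matrices satisfy [15, Theorem A.1]
$$\Big\|\sum_iY_i\Big\|_{L^r}\le C_r\log d\,\Big(\Big\|\sum_i\mathbb EY_i^2\Big\|^{1/2}+\big\|\max_i\|Y_i\|\big\|_{L^r}\Big).$$

In the next lemma we index coordinates by the values $\zeta$, with $t_\zeta=0$ outside the vocabulary.

**Lemma B.1 (Relations).** Exactly one of the following holds.

1. $\sigma$ is constant plus odd, and every $t\in\mathcal N$ has $t_\zeta=t_{-\zeta}$.
2. $\sigma$ is linear plus even, and $\mathcal N=\{t:\ t_\zeta=-t_{-\zeta},\ \sum_\zeta\zeta t_\zeta=0\}$.
3. $\sigma$ has neither form, and $\mathcal N=\{0\}$.

In all cases, every $t\in\mathcal N$ satisfies
$$\sum_qt_qb_q\,\bar\sigma'(\zeta_q\kappa)=0,\qquad\sum_qt_q\,\bar\sigma''(\zeta_q\kappa)=0.\tag{8}$$

*Proof.* Since $\bar\sigma(u)=\sum_\ell\sigma_\ell u^\ell/\ell!$, we have $t\in\mathcal N$ if and only if $\sigma_\ell\sum_\zeta t_\zeta\zeta^\ell=0$ for all $\ell$.

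A Lipschitz polynomial is affine. So if the even part of $\sigma$ is not constant, infinitely many even $\ell$ have $\sigma_\ell\ne0$. Letting $\ell\to\infty$ and inducting downward on $|\zeta|$ gives $t_\zeta+t_{-\zeta}=0$. Likewise, a nonlinear odd part gives $t_\zeta=t_{-\zeta}$. This yields the three cases.

The first identity in (8) is the derivative of $t\cdot m=0$. The second follows from the parity of $\bar\sigma''$ in cases 1 and 2. ∎

**Lemma B.2 (Leave one out).** Let $(U_i,\kappa_i)_{i\le n}$ be i.i.d. copies of $(U,\kappa)$, where $U$ has $O(n)$ rows and a fixed number of columns. Assume that
$$\sup_{\|u\|=1}\mathbb E\|U^\top u\|^4=O(1),\qquad\sup_{\|A\|\le1}\mathbb E\big\|U^\top AU-\mathbb E[U^\top AU\mid\kappa]\big\|=o(n).$$
For deterministic $H\succeq\delta I$ with fixed $\delta>0$, put
$$R=\Big(H+\frac1n\sum_iU_iU_i^\top\Big)^{-1},\qquad\chi_n(\kappa)=\frac1n\mathbb E[U^\top(\mathbb ER)U\mid\kappa],$$
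and $\bar R=(H+S)^{-1}$ with $S=\mathbb E[U(I+\chi_n)^{-1}U^\top]$. Then $\mathbb E|u^\top(R-\bar R)u'|\to0$ uniformly over unit vectors $u,u'$.

*Proof.* Let $R_i$ omit the $i$-th summand. The Woodbury identity gives
$$|u^\top(R-R_i)u'|\le n^{-1}\|U_i^\top R_iu\|\,\|U_i^\top R_iu'\|,$$
which is $O(1/n)$ in $L^2$. By the Efron–Stein inequality, $\operatorname{Var}(u^\top Ru')=O(1/n)$. A singular value decomposition then gives $\mathbb E|\operatorname{tr}A(R_i-\mathbb ER)|\le Cn^{-1/2}\|A\|_{\rm tr}$ for deterministic $A$.

Put $\hat\chi_i=U_i^\top R_iU_i/n$. The last bound, the second assumption and $\mathbb E\|U\|_F^2=O(n)$ imply $\hat\chi_i-\chi_n(\kappa_i)\to0$ in $L^1$.

Since $RU_i=R_iU_i(I+\hat\chi_i)^{-1}$, the resolvent identity yields
$$\mathbb E\,u^\top(R-\bar R)u'=\mathbb E\,u^\top RS\bar Ru'-\mathbb E\,u^\top R_1U_1(I+\hat\chi_1)^{-1}U_1^\top\bar Ru'.$$
Replacing $\hat\chi_1$ by $\chi_n(\kappa_1)$ costs $o(1)$ by Hölder's inequality, because both inverses have norm at most one. By independence, the last term then equals $\mathbb E\,u^\top R_1S\bar Ru'$. It cancels the first term up to $O(1/n)$. ∎

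## C Corrected Spiked Approximation

### C.1 Proof of Lemma 3.1

Let $w,w'$ be unit vectors with $w\cdot w'=\theta$. Let $F$ be Lipschitz, with Hermite coefficients $F_\ell$. Stein's lemma and Mehler's formula give
$$\mathbb E[F(w'\cdot x)\,\sigma'(w\cdot x)\,x]=(F_1\sigma_1+F_2\sigma_2\theta)\,w'+(F_0\sigma_2+F_1\sigma_3\theta)\,w+O(\theta^2).$$
Taking $F=g$ gives
$$\mathbb E[y\,\sigma'(w_j\cdot x)\,x]=(g_1\sigma_1+g_2\sigma_2\theta_j)\,w^\star+g_1\sigma_3\theta_j\,w_j+O_\prec(1/d).$$
Taking $F=\sigma$ for each term of $f^0=p^{-1}\sum_i\tilde a_i\sigma(w_i\cdot x)$ gives
$$\mathbb E[f^0\sigma'(w_j\cdot x)x]=\sigma_1^2\bar w+\sigma_0\sigma_2\frac{\gamma_p}{\sqrt p}w_j+\frac1p\sum_{i\ne j}\tilde a_i(w_i\cdot w_j)(\sigma_2^2w_i+\sigma_1\sigma_3w_j)+O_\prec(1/d).$$
Here we used $\sigma_0\mathbb E\tilde a_1=0$. Given $w_j$, the summands are independent, have norm $\prec d^{-1/2}$, and have mean $O(1/d)$. By (F3), their normalized sum is $O_\prec(1/d)$.

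Substituting $w_j=\theta_jw^\star+z_j+O_\prec(1/d)$ proves the lemma. Also $\|\bar w\|\prec d^{-1/2}$ by (F3). ∎

### C.2 Proof of Proposition 3.2

All bounds below are uniform over $(t,c)$ in the unit ball. Put $\bar c=c+c^t$. Then $\|c^t\|=O(d^{-1/2})$, and the block sums of $\bar c$ are $t+t^0$, where $t^0\in\mathcal N$ and $\|t^0\|\le\sqrt p$.

By Cauchy–Schwarz, an error $O_\prec(\varrho/\sqrt d)$ in each feature changes the network by $O_\prec(\varrho)$. We call such errors *negligible*.

**Step 1: infinite batch.** Put $A_j=\zeta_j\kappa+z_j\cdot x$. By Lemma 3.1 and Taylor's theorem, up to a negligible error,
$$\sigma(w_j^\infty\cdot x)=\sigma(A_j)+\vartheta_j\kappa\,\sigma'(A_j)+\rho_j(z_j\cdot x)\sigma'(A_j)-b_j\sigma_1^2(\bar w\cdot x)\,\sigma'(A_j).$$
For scalar functions $H_j$, which may depend on $\kappa$, (F1) gives
$$\operatorname{Var}\Big(\sum_j\bar c_jH_j(z_j\cdot x)\,\Big|\,\kappa\Big)\le\|Z\|^2\sum_j\bar c_j^2\,\mathbb E_zH_j'(z)^2 .$$
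We may therefore replace the second and third terms by their conditional means, at a total cost of $O_\prec(d^{-1/2})$. For $j\in S_q$, these means add up to
$$\vartheta_j\kappa\,\bar\sigma'(\zeta_q\kappa)+\rho_j\bar\sigma''(\zeta_q\kappa)=\theta_j\psi_q+\gamma_p\xi_q/\sqrt p .$$

For the fourth term, $\sum_j\bar c_jb_j\sigma'(A_j)$ has bounded conditional mean, because $t^0$ drops out by (8). Given $\kappa$, it is $C\|Z\|$-Lipschitz. Its $L^4$ norm is thus $O_\prec(1)$, and its product with $\bar w\cdot x$ has $L^2$ norm $O_\prec(d^{-1/2})$.

Finally, $c^t$ contributes $t\cdot m+O_\prec(d^{-1/2})$. This proves the $L^2$ bound for $n_0=\infty$. The spiked model is the case $\vartheta_j=\theta_j$, $\rho_j=0$, with no $\bar w$ term.

**Step 2: batch fluctuations.** Let $\Gamma(w)=(\hat{\mathbb E}-\mathbb E)[y\,\sigma'(w\cdot x)\,x]$. For each unit vector $w$,
$$\|\Gamma(w)\|\prec\varrho,\qquad\|\nabla\Gamma(w)\|\prec\varrho .\tag{9}$$
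The first bound is (F3). The second is (F5) for the matrices $y\sigma''(w\cdot x)xx^\top$. Their second moment has norm $O(d)$, and their largest norm is $O(d\log^2n_0)$ in every $L^r$.

The function $f^0$ has mean $O(p^{-1/2})$ and Lipschitz constant $C\|W\|/\sqrt p$, so $f^0(x)\prec d^{-1/2}$. Applying (F3) conditionally on $W$ gives
$$w_j^1=w_j^\infty+b_j\Gamma(w_j)+O_\prec(\varrho/\sqrt d).$$
Also $\|w_j^\infty-w_j^{\rm sp}\|\prec d^{-1/2}$. A mixed second difference of $\sigma$ is at most $\|\sigma''\|_\infty$ times the product of its two increments. Hence $\sigma(w_j^1\cdot x)-\sigma(w_j^\infty\cdot x)$ equals $T_{b_j}(w_j)$ up to a negligible error, where
$$T_b(w)=\sigma\big((w+b\sigma_1g_1w^\star+b\Gamma(w))\cdot x\big)-\sigma\big((w+b\sigma_1g_1w^\star)\cdot x\big).$$

Given the batch, the $T_{b_j}(w_j)$ are independent elements of $L^2$, of norm $\prec\varrho$. For any $F\in L^2$ of norm one, differentiation and Cauchy–Schwarz give
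$$\|\nabla_w\langle F,T_b(w)\rangle\|\le C\big(\|\Gamma(w)\|+\|\nabla\Gamma(w)\|\big).$$
By (F1) and (9), their covariance operators have norm $\prec\varrho^2/d$. With $\bar T_b=\mathbb E_wT_b(w)$, fact (F4) gives
$$\Big\|\sum_j\bar c_j\big(T_{b_j}(w_j)-\bar T_{b_j}\big)\Big\|\prec\varrho .$$
Since $\|\bar T_b\|\prec\varrho$, only $\sum_qt_q^0\bar T_{b_q}$ remains to be bounded.

**Step 3: cancellation along $\mathcal N$.** In case 3 of Lemma B.1, $t^0=0$. In case 1, $\Gamma$ is even in $w$. Then $\bar T_{-b}=-\bar T_b$, and the sum vanishes.

In case 2, write $\sigma(u)=\sigma_1u+\sigma_e(u)$ with $\sigma_e$ even. Then $\Gamma(w)=\Gamma_0+\Delta(w)$, where
$$\Gamma_0=\sigma_1(\hat{\mathbb E}-\mathbb E)[yx],\qquad\Delta(w)=(\hat{\mathbb E}-\mathbb E)[y\,\sigma_e'(w\cdot x)\,x].$$
The function $\Delta$ is odd. Put $\hat v=\sigma_1g_1w^\star+\Gamma_0$ and $w_\pm=w+b\hat v\pm b\Delta(w)$. The substitution $w\mapsto-w$ gives
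$$\bar T_b-\bar T_{-b}=2\sigma_1b\,\Gamma_0\cdot x+J_b(x),\qquad J_b=\mathbb E_w\big[\sigma_e(w_+\cdot x)-\sigma_e(w_-\cdot x)\big].$$
The linear terms cancel in the sum, because $\sum_qt_q^0b_q=0$. It suffices to prove $\|J_b\|\prec\varrho/\sqrt d$.

By oddness, (F1), (9) and (F3),
$$\|\mathbb E_w\Delta\Delta^\top\|\prec\varrho^2/d,\qquad w\cdot\Delta(w)\prec n_0^{-1/2}\le\varrho/\sqrt d.\tag{10}$$
Let $e$ be a unit vector parallel to $\hat v$, and let $\Pi=I-ee^\top$. Then
$$\Pi\nabla J_b=\mathbb E_w\big[(\sigma_e'(w_+\cdot x)-\sigma_e'(w_-\cdot x))\,\Pi w\big]+b\,\mathbb E_w\big[(\sigma_e'(w_+\cdot x)+\sigma_e'(w_-\cdot x))\,\Pi\Delta\big].$$
Apply $\|\mathbb E_w[HY]\|^2\le\mathbb E_wH^2\,\|\mathbb E_wYY^\top\|$ to each term. In the first, $H\prec\varrho$ and $\mathbb E ww^\top=I/d$. In the second, $H$ is bounded and (10) applies. By (F1), $\mathbb E_x\operatorname{Var}(J_b\mid e\cdot x)\prec\varrho^2/d$.

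Given $e\cdot x=u$, the mean of $\sigma_e(w_\pm\cdot x)$ is $\mathbb E_z\sigma_e((w_\pm\cdot e)u+\|\Pi w_\pm\|z)$. This is $C|u|$-Lipschitz in $w_\pm\cdot e$ and $\|\sigma''\|_\infty$-Lipschitz in $\|\Pi w_\pm\|^2$. Between the two signs, these arguments differ by $2b\,e\cdot\Delta$ and $4b\,\Pi w\cdot\Delta$. By (10), both differences have mean square $\prec\varrho^2/d$ over $w$. This proves the bound on $J_b$, and hence the $L^2$ statement.

**Step 4: empirical norm.** For fixed $x$, the difference $f_{c+c^t}(x)-\tilde f_{t,c}(x)$ is a linear functional $D(x)$ of $(t,c)$. Steps 1–3 give $\|\mathbb E_xD\otimes D\|\prec\varrho^2$. Each feature differs from its approximation by $O_\prec(\varrho)$, so $\|D(x)\|\prec\varrho\sqrt p$.

The ridge sample is independent of $W^1$. Applying (F4) to the vectors $D(x_i)/\sqrt n$ finishes the proof. ∎

## D Deterministic Equivalent

Since $c=a/\sqrt p$, the ridge penalty becomes $\bar\lambda\|c\|^2$ with $\bar\lambda=\lambda\beta/\alpha$. For $s\ge0$, define
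$$F_d(s)=\min_{(t,c)\in\mathcal N^\perp\times\mathcal C}\Big\{\|g-\tilde f_{t,c}\|_n^2+s\|g-\tilde f_{t,c}\|^2+\bar\lambda\|c\|^2\Big\}.$$

Given $\kappa$, the vector $\tilde\phi$ is centered and $L\|Z\|$-Lipschitz. By (F1) and (F2), $\|\tilde f_{0,c}\|+\|\tilde f_{0,c}\|_n\le C\|c\|$ for all $c$, with high probability. The empirical Gram matrix of $m$ concentrates around a matrix that is positive definite on $\mathcal N^\perp$. Hence, with high probability,
$$\|\tilde f_{t,c}\|_n^2+\bar\lambda\|c\|^2\asymp\|t\|^2+\|c\|^2,\qquad\|\tilde f_{t,c}\|^2\le C(\|t\|^2+\|c\|^2).\tag{11}$$

### D.1 Conditional covariance

For $i\in S_q$ and $j\in S_{q'}$, set
$$\Sigma(\kappa)_{ij}=\mu_q\mu_{q'}\,z_i\cdot z_j+\varsigma_q\mathbf 1_{i=j}.$$
We claim that, as quadratic forms on $\mathcal C$, $\operatorname{Cov}(\tilde\phi\mid\kappa)=\Sigma(\kappa)+o_P(1)$ uniformly in $\kappa$.

Mehler's formula gives the covariance entries as
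$$\sum_{\ell\ge1}\frac{\bar\sigma^{(\ell)}(\zeta_i\kappa)\,\bar\sigma^{(\ell)}(\zeta_j\kappa)}{\ell!}\,(z_i\cdot z_j)^\ell .$$
Off the diagonal, the terms with $\ell\ge3$ total $O_\prec(d^{-3/2})$, so they vanish in operator norm.

For $\ell=2$, the matrix $((z_i\cdot z_j)^2)$ equals $I+\mathbf 1\mathbf 1^\top/(d-1)+o_P(1)$ in operator norm, as in [13]. Indeed, its centered off-diagonal part $M$ has $\mathbb E\operatorname{tr}M^4=O(1/d)$. The rank-one term contributes zero on $\mathcal C$, by the second identity in (8). This proves the claim.

### D.2 Averaging over the weights

The matrix $\Sigma_\omega=\mathbb E_\kappa[\omega\Sigma]$ depends on $\omega$ only through $(V,\nu)$. Let $\mathsf R=(\Sigma_\omega+\bar\lambda I)^{-1}$. In this subsection $\bar\lambda=0$ is allowed.

**Lemma D.1.** Equation (3) has a unique positive solution. In probability,
$$\frac1d\sum_{j\in S_q}\mathsf R_{jj}\to B_q,\qquad\frac1n\operatorname{tr}\big(\Sigma(\kappa)\mathsf R\big)\to\chi[\omega](\kappa).$$
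The $\mathsf R$-Gram matrix of the $2k$ vectors $\theta\odot\mathbf 1_{S_q}$ and $\mathbf 1_{S_q}/\sqrt p$ converges to $\operatorname{diag}(B,B/\beta)$. These limits are locally uniform in $(V,\nu)$.

*Proof.* Equation (3) is the stationarity condition of
$$\sum_q\big[(\bar\lambda+\nu_q)B_q-\beta\pi_q\log B_q\big]+\log\det(I+BV).$$
The determinant is a polynomial in $B$ with nonnegative coefficients, namely the principal minors of $V$. The function is therefore strictly convex in $(\log B_q)$, which gives uniqueness.

We may couple $Z$ with a standard Gaussian $p\times(d-1)$ matrix $G$ so that $\|Z-G/\sqrt{d-1}\|\to0$. Let $Y_i$ be the $p\times k$ matrix with entries $G_{ji}\mathbf 1_{j\in S_q}$. Up to $o_P(1)$, the matrix $\mathsf R^{-1}$ equals $(d-1)^{-1}\sum_iY_iVY_i^\top$ plus the diagonal matrix with entries $\bar\lambda+\nu_q$.

Apply Lemma B.2 to this Gaussian version, with $U_i=Y_iV^{1/2}$ and a constant label. Let $B^{(d)}$ be the diagonal matrix of expected block traces of the resolvent, divided by $d-1$. The equivalent resolvent is diagonal, with entries
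$$\big(\bar\lambda+\nu_q+[V(I+B^{(d)}V)^{-1}]_{qq}\big)^{-1}.$$
Thus every limit point of $B^{(d)}$ solves (3), and $B^{(d)}\to B$. The diagonal entries converge to $B_q/(\beta\pi_q)$.

The Gram limit follows, because $\theta$ is independent of $Z$, $\sum_{S_q}\theta_j^2\to\beta\pi_q$, and $p^{-1/2}\sum_{S_q}\theta_j\to0$.

For the remaining trace, let $\mathsf R_i$ omit the $i$-th summand. Then $\hat B_i=Y_i^\top\mathsf R_iY_i/(d-1)\to B$ in $L^1$. The Woodbury identity gives $Y_i^\top\mathsf RY_i/(d-1)=(\hat B_i^{-1}+V)^{-1}$. Averaging over $i$ yields the formula for $\chi$.

Local uniformity holds because $\mathsf R$ is locally Lipschitz in $(V,\nu)$ when $\|Z\|\le C$. ∎

We record two consequences.

**Population problem.** By Section D.1,
$$\mathbb E[\omega(g-\tilde f_{t,c})^2]=\mathbb E\big[\omega\,(g-t\cdot m-v(c)\cdot\psi-\gamma_ph(c)\cdot\xi)^2\big]+c^\top\Sigma_\omega c+o_P(1)\|c\|^2 .$$
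For prescribed $v(c)$ and $h(c)$, the minimum of $c^\top\mathsf R^{-1}c$ is the quadratic form of the inverse Gram matrix in Lemma D.1. The constraint $c\in\mathcal C$ is exactly $h(c)\in\mathcal N$. Therefore
$$\min_{t,c}\big\{\mathbb E[\omega(g-\tilde f_{t,c})^2]+\bar\lambda\|c\|^2\big\}\to\mathcal F_\gamma(\omega,\bar\lambda).\tag{12}$$
The same argument applies with a penalty $\delta\|t\|^2$ on both sides. It also applies to uniformly bounded functions $\omega_d\geq0$ converging pointwise to $\omega$.

**Comparison.** Suppose that $\omega\le M\omega'$, and that $\Sigma_\omega+\bar\lambda I\preceq M(\Sigma_{\omega'}+\bar\lambda'I)$ for every $Z$. Inverting and applying Lemma D.1 gives
$$B\succeq B'/M,\qquad\chi[\omega]\ge\chi[\omega']/M,\qquad\mathcal F_\gamma(\omega,\bar\lambda)\le M\,\mathcal F_\gamma(\omega',\bar\lambda').$$
The matrix hypothesis is automatic when $\bar\lambda=\bar\lambda'$ and $M\ge1$.

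### D.3 Self-consistent equation for the weight

By (3), $B_q\le\beta\pi_q/\bar\lambda$. Hence every weight satisfies
$$\chi[\omega]\le\frac{L^2}\alpha\sum_qB_q\le\frac{L^2}\lambda .$$

Let $\omega,\omega'$ solve (4) with parameters $s\ge s'$. Put $\chi'=\chi[\omega']$, $\bar\chi=\sup\chi'$ and $M=\max(1,\sup\omega/\omega')$. By comparison,
$$\omega\le s+\frac1{1+\chi'/M}\le\Big(1+(M-1)\frac{\bar\chi}{1+\bar\chi}+(s-s')(1+\bar\chi)\Big)\,\omega' .$$
Rearranging gives
$$M\le1+(s-s')(1+\bar\chi)^2.\tag{13}$$
Taking $s=s'$ and exchanging the two solutions proves uniqueness in (4). Existence is shown next.

### D.4 Averaging over the data

**Lemma D.2.** For each $s\ge0$, equation (4) has a solution, and $F_d(s)\to\mathcal F_\gamma(\omega_s,\bar\lambda)$ in probability.

*Proof.* Pass to a subsequence along which the limits of Sections D.1 and D.2 hold almost surely and $\|Z\|,\|\theta\|$ stay bounded. Condition on $(Z,\theta)$.

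Define $U(x)\in\mathbb R\times\mathcal N^\perp\times\mathcal C$ by
$$U\cdot(r,t,c)=rg-\tilde f_{t,c}.$$
Its conditional mean given $\kappa$ has norm $O(1+|\kappa|)$ and lies in a fixed subspace of bounded dimension. Given $\kappa$, the vector $U$ is $O(1)$-Lipschitz. By (F1), it satisfies both assumptions of Lemma B.2.

Apply that lemma with
$$H=\operatorname{diag}(\delta,\delta I,\bar\lambda I)+s\,\mathbb EUU^\top .$$
Then $\bar R^{-1}=\operatorname{diag}(\delta,\delta I,\bar\lambda I)+\mathbb E[\omega_dUU^\top]$, where $\omega_d=s+1/(1+\chi_n)$.

By Section D.1, the matrices $\mathbb E[UU^\top\mid\kappa]$ and $\bar R^{-1}$ agree with $\Sigma(\kappa)$ and $\Sigma_{\omega_d}+\bar\lambda I$, up to $o(1)$ in norm and changes of bounded rank and norm. Since $\|\mathbb ER-\bar R\|\to0$, for each $\kappa$ we get
$$\chi_n(\kappa)=\frac1n\operatorname{tr}\big[\Sigma(\kappa)(\Sigma_{\omega_d}+\bar\lambda I)^{-1}\big]+o(1).$$

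Take a further subsequence on which the parameters $(V,\nu)$ of $\omega_d$ converge. By Lemma D.1, $\omega_d$ converges pointwise. By dominated convergence, its limit solves (4). Uniqueness then gives $\omega_d\to\omega_s$.

Index the $r$ coordinate by $0$. The minimum of the form $R^{-1}$ subject to $r=1$ is $1/R_{00}$, and likewise for $\bar R$. Both $R_{00}$ and $\bar R_{00}$ are bounded below with high probability, so the two minima differ by $o_P(1)$.

By (11), the first minimum is $F_d(s)+O(\delta)$. By (12), the second converges to a number that tends to $\mathcal F_\gamma(\omega_s,\bar\lambda)$ as $\delta\to0$. ∎

## E Generalization Error

### E.1 Proof of Theorem 4.2

In the coordinates $(t,c)$, Proposition 3.2 shows that the coefficients of the true and surrogate ridge objectives differ by $O_\prec(\varrho)$ in norm. By (11), both minimizers are bounded with high probability, and they differ by $o(1)$. Hence $\varepsilon_{\rm gen}=\tilde\varepsilon+o_P(1)$, where $\tilde\varepsilon$ is the surrogate test error.

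Moving a distance $r$ from the surrogate minimizer raises the ridge objective by at least $r^2/C$. It lowers the test error by at most $Cr$. Therefore, with high probability,
$$0\le F_d(0)+s\tilde\varepsilon-F_d(s)\le C's^2 .$$
The limit of $F_d$ in Lemma D.2 is concave, and its right derivative at zero is finite by (13) and comparison. Letting $d\to\infty$ and then $s\to0$ gives $\tilde\varepsilon\to\mathcal E(\gamma)$ in probability.

We have also shown that $\varepsilon_{\rm gen}\le C$ with high probability. The bound $\lambda\|\hat a\|^2\le\sum_iy_i^2$ makes its second moment at most polynomial in $d$. It is therefore uniformly integrable, and the convergence holds in $L^1$. The spiked model is handled identically.

For i.i.d. second layers, $(|S_q|/p,\gamma_p)$ converges in law to $(\pi_q,\gamma)$ by the central limit theorem. Skorokhod's representation gives the unconditional statement. ∎

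### E.2 Proof of Proposition 4.3

We have $\tilde\varepsilon\ge\min\|g-\tilde f_{t,c}\|^2$. So (12) with $(\omega,\bar\lambda)=(1,0)$ gives $\mathcal E\ge\mathcal A$.

Let $\bar\chi=\sup\chi[\omega_0]\le L^2/\lambda$. By (13), comparison and $\omega_0\le1$,
$$\mathcal E\le(1+\bar\chi)^2\,\mathcal F_\gamma(\omega_0,\bar\lambda)\le(1+\bar\chi)^2\,\mathcal F_\gamma(1,\bar\lambda).$$
If $k=1$ and $g=v\psi$, then (3) gives $\mathcal F_\gamma(1,\bar\lambda)\le v^2/B\le v^2(\bar\lambda+L^2)/\beta$. This proves (6).

In general, put $\nu_*=\min_q\mathbb E\varsigma_q>0$. For $\omega=1$ we have $\Sigma_\omega\succeq\nu_*I$. Comparison therefore gives
$$\mathcal F_\gamma(1,\bar\lambda)\le\Big(1+\frac{\lambda\beta}{\alpha\nu_*}\Big)\mathcal A .$$
Finally, $\omega_0\ge(1+L^2/\lambda)^{-1}$ and $B_q\le\beta\pi_q/\nu_q$ imply $\bar\chi\le\beta L^2(1+L^2/\lambda)/(\alpha\nu_*)$. This proves (5). ∎

## F Proofs of the Consequences

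For $k=1$ we have $\mathcal N=\{0\}$. Let $P$ be the projection in $L^2$ onto the orthogonal complement of $m$. Minimizing over $t$ and $v$ gives
$$\mathcal A=\|Pg\|^2-\frac{B\,\langle g,P\psi\rangle^2}{1+B\,\|P\psi\|^2}.\tag{14}$$
Here $B$ depends only on $(\sigma,\zeta,\beta)$ and is the same for both models.

### F.1 Proof of Theorem 5.1

If $\sigma_3=0$, then $\psi=\psi^{\rm sp}$. If $\sigma$ is a sinusoid, the correction in (7) is a multiple of $m_q$ and is absorbed by $t$. This proves part 1.

For part 2, fix $\zeta$. Then (7) does not depend on $g$. Suppose that $\mathcal A=\mathcal A^{\rm sp}$ for all bounded odd Lipschitz links with $g_1\ne0$. These links are dense among odd functions in $L^2$. The map $F\mapsto F/\sqrt{1+B\|F\|^2}$ is odd and injective, so (14) forces $P\psi=\pm P\psi^{\rm sp}$.

In the variable $u=\zeta\kappa$, the two signs mean respectively
$$\sigma_3\,\bar\sigma''\in\mathbb R\bar\sigma\qquad\text{and}\qquad2u\bar\sigma'+\zeta^2\frac{\sigma_3}{\sigma_1}\bar\sigma''\in\mathbb R\bar\sigma .$$
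If the second relation holds for two positive values of $\zeta$, subtracting gives the first.

When $\sigma_3\ne0$, the first relation makes the odd, Lipschitz, nonlinear function $\bar\sigma$ a sinusoid. Gaussian smoothing is injective, so $\sigma$ is then a sinusoid too, which is excluded.

Thus, for all but at most one $\zeta>0$, some link has $\mathcal A\ne\mathcal A^{\rm sp}$. Changing its sign if needed makes the learning rate positive. Inequality (5) gives the conclusion for large $\alpha$. ∎

### F.2 Proof of Theorem 5.2

In both parts, $g=\psi^{\rm sp}$ is bounded, odd and Lipschitz, with $g_1>0$.

**Part 1.** Here $\bar\sigma(u)=\operatorname{erf}(u/\sqrt3)$. So $\bar\sigma''(u)=-\frac23u\bar\sigma'(u)$ and $\sigma_3/\sigma_1=-\frac23$. By (7),
$$\psi=(1+4\zeta^2/9)\,g .$$
Inequality (6) gives $\mathcal E\le C\zeta^{-4}$, while
$$\|g\|^2=\frac4{3\pi}\Big(1+\frac{4\zeta^2}3\Big)^{-3/2}\asymp\zeta^{-3}.$$
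This proves the first bound.

For the spiked model, (5) and (14) give
$$\mathcal E^{\rm sp}\ge\frac{\|Pg\|^2}{1+B\|Pg\|^2}.$$
We have $|\langle g,m\rangle|\le\mathbb E|g|\le C\zeta^{-2}$, and $\|m\|$ is bounded below for $\zeta\ge1$. Hence $\|Pg\|^2\ge(1-C/\zeta)\|g\|^2$.

The function $\varsigma$ is bounded below on $|\kappa|\le1/\zeta$, so $B\le\beta/\mathbb E\varsigma\le C\zeta$. Thus $B\|Pg\|^2\le C\zeta^{-2}$, and the second bound follows.

**Part 2.** The bound on $\mathcal E^{\rm sp}$ is (6) with $v=L=1$. By (5), $\mathcal E$ is at least the squared distance from $g$ to $\operatorname{span}(m,\psi)$. This distance does not depend on $\alpha,\beta,\lambda$. If it were zero, there would be $t,v$ with
$$(1-v)\,u\bar\sigma'(u)=t\,\bar\sigma(u)+v\,\frac{\sigma_3}{\sigma_1}\,\bar\sigma''(u).$$
Letting $u\to\infty$ gives $t=0$. Since $|\tanh''|\le2\tanh'$, we have $|\bar\sigma''|\le2\bar\sigma'$. Dividing by $\bar\sigma'$ and letting $u\to\infty$ gives $v=1$. Then $\sigma_3\bar\sigma''\equiv0$, which is false. ∎

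### F.3 Proof of Theorem 5.3

**Part 1.** The variable $\gamma$ appears only through $h\cdot\xi$ with $h\in\mathcal N$. This term vanishes if $\sigma_0\sigma_2=0$, which covers case 1 of Lemma B.1. In case 3, $\mathcal N=\{0\}$. In case 2, a nonzero relation requires two pairs of opposite values.

**Part 2.** Softplus is $u/2$ plus an even function, and $\sigma_0,\sigma_2>0$. The link has $g_1=1$, so $\zeta_q\in\{\pm1,\pm2\}$ and $b_q=2\zeta_q$. By Lemma B.1, $\mathcal N$ is spanned by the vector $h^0$ with $h^0_{\pm1}=\pm2$ and $h^0_{\pm2}=\mp1$. Therefore
$$h^0\cdot\xi=-8\sigma_0\sigma_2\,D,\qquad D(\kappa)=\bar\sigma''(\kappa)-\bar\sigma''(2\kappa).$$
Since $\kappa=\bar\sigma(\kappa)-\bar\sigma(-\kappa)$, the function $g-D$ lies in $\operatorname{span}(m_q)$.

We claim that $D$ does not lie in this span. It is even, bounded and zero at the origin. It is not identically zero, because $\bar\sigma''$ is continuous and non-constant. The even functions in the span are $t_1\bar\sigma_e(\kappa)+t_2\bar\sigma_e(2\kappa)$, where $\bar\sigma_e$ is the even part of $\bar\sigma$. Since $\bar\sigma_e(u)\sim|u|/2$, boundedness forces $t_1+2t_2=0$. Vanishing at the origin forces $t_1+t_2=0$. This proves the claim.

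With $B$ evaluated at $(\omega,\bar\lambda)=(1,0)$, the quadratic form
$$Q(F)=\min_{t,v}\Big\{\|F-t\cdot m-v\cdot\psi\|^2+\sum_qv_q^2/B_q\Big\}$$
vanishes exactly on $\operatorname{span}(m_q)$. So $Q_0=Q(D)>0$. Writing $h=rh^0$ and $K=\beta\sum_q(h_q^0)^2/B_q$, we obtain
$$\mathcal A(\gamma)=\min_r\big\{(1+8\sigma_0\sigma_2\gamma r)^2Q_0+Kr^2\big\}=\frac{Q_0}{1+A\gamma^2},\qquad A=\frac{64\sigma_0^2\sigma_2^2Q_0}K .$$

Inequality (5) gives the stated bounds. In particular, $\mathcal E>Q_0/2$ on an interval around zero, and $\mathcal E<Q_0/4$ on some distant bounded interval. Both intervals have positive Gaussian probability.

Finally, $\mathcal A$ is jointly continuous in $(g,\gamma)$ among links with $g_1=1$, and the constant in (5) does not depend on $g$. The separation therefore persists for nearby links. ∎
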